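# Round Complexity of Federated Interpolation Near Initialization: A Width Staircase for Single Hidden Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for federated training of neural networks typically promise loss $\epsilon$ after $O(\log(1/\epsilon))$ rounds. We determine the number of rounds actually needed in a model problem, over all protocols. A fixed number $K\ge2$ of clients each hold $n=d^{1+a}$ Gaussian inputs in $\mathbb R^d$, with bounded labels fixed independently of the inputs. They train the hidden layer of a tanh network of width $m=d^b$, and every neuron must end within distance $1/8$ of its random initialization. Local computation is unlimited, and messages are arbitrary strings of $d^\beta$ bits, where $1+b<\beta<2-2(b-a)$.

Suppose $pa<b<(p+1)a$ for an integer $p\ge1$, so that the width lies between two consecutive powers of $nK/d$. For training loss $\epsilon=d^{-L}$, with $L$ fixed and $d\to\infty$, the optimal number of rounds is $\Theta(L^{1/p})$ if $p<K$. It is bounded independently of $L$ if $p\ge K$. Thus, in this regime, linear convergence is optimal below width $(nK/d)^2$ and can be beaten above it. If the neurons may instead move by distance $2$, a bounded number of rounds suffices for every $b>a$.

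## 1 Introduction

In federated learning, $K$ clients fit one model by exchanging messages with a server, and the number of communication rounds is a main cost. The standard method is FedAvg (McMahan et al., 2017). Its analyses for neural networks show that the weights stay near their initialization and that the loss falls geometrically (Huang et al., 2021; Song et al., 2023).

Our starting point is the manuscript of Anonymous, which studies FedAvg under Polyak-Łojasiewicz conditions imposed only on a ball around the initialization. It states an $O(\log(1/\epsilon))$ bound on the rounds. It also singles out the width $m=nK/d$, at which a single hidden layer has as many weights as the federation has samples.

**Rounds and width.** When $m\ge n$, one model has as many entries as all the inputs of a client, so the data could be sent in its place. Communication is a real obstacle only for narrower networks. There one expects extra width to improve the contraction factor. It is less clear whether width can change the type of convergence.

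**Q1:** *Is linear convergence the best that any protocol can achieve near initialization? How does the answer depend on the width and on the number of clients?*

**Rounds and radius.** The ball around the initialization enters existing analyses as a proof device and as a bound on model complexity.

**Q2:** *Does staying in the ball cost communication?*

**Contributions.** We answer both questions for Gaussian inputs, input-independent labels and a tanh network, in the polynomial regime of Assumption 2.2. The target loss is $d^{-L}$, with $L$ arbitrarily large but fixed as $d\to\infty$.

➤ **Answer to Q1.** Let each neuron move by at most $1/8$. Let $m$ lie between $(nK/d)^p$ and $(nK/d)^{p+1}$, polynomially far from both. Then the optimal number of rounds is $\Theta(L^{1/p})$ for $1\le p<K$ and $\Theta(1)$ for $p\ge K$ (Corollary 4.2). With four clients, for example, it descends through $L$, $L^{1/2}$, $L^{1/3}$ and $1$ as the width grows. The lower bound restricts only the length of messages and the location of the output. It makes no oracle or linear-span assumption.

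➤ **Answer to Q2.** Yes, when $p<K$. With radius $2$ per neuron, a number of rounds independent of $L$ suffices once $m$ exceeds $nK/d$ by a power of $d$ (Theorem 5.1).

## 2 Protocols and Assumptions

Client $k$ holds $n$ samples $(x_i,y_i)$, indexed by $i\in S_k$. For $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$, the network and its training loss are

$$f_W(x)=\frac1{\sqrt m}\sum_{l=1}^m v_l\,\sigma(w_l^\top x),\qquad \Phi(W)=\frac1{nK}\sum_i\big(f_W(x_i)-y_i\big)^2 .$$

**Assumption 2.1 (Data and network).** The activation is $\sigma=\tanh$. The labels $y_i\in[-1,1]$ are fixed arbitrarily, and the inputs are then drawn i.i.d. from $\mathcal N(0,I_d)$. The initial weights $w_l^0\sim\mathcal N(0,I_d/d)$ and the uniform signs $v_l$ are independent and public. Only $W$ is trained.

**Assumption 2.2 (Scaling).** The number $K\ge2$ is fixed and $d\to\infty$. The sample size, width and message length are $n=\lceil d^{1+a}\rceil$, $m=\lceil d^b\rceil$ and $s=\lceil d^\beta\rceil$, where

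$$0<a<b,\qquad 1+b<\beta<2-2(b-a).$$

These conditions imply $b<1$. Any $0<a<b<1/3$ is admissible, with $\beta=4/3$. A message can hold polynomially many models, but not a client's data.

**Definition 2.3.** In each round of a *protocol*, all clients simultaneously send $s$ bits. A message is an arbitrary function of the sender's data, all earlier messages and shared randomness. The output $W$ is a function of the messages and the shared randomness. The protocol *succeeds* if $\Phi(W)\le d^{-L}$ and

$$W\in\mathbb B[W^0,\rho]:=\Big\{W:\max_l\|w_l-w_l^0\|\le\rho\Big\}.$$

Let $R^*(L,\rho)$ be the least $R\ge1$ such that, for all large $d$, some $R$-round protocol succeeds with probability at least $1/2$ for every label vector.

**Remark 1.** FedAvg with finite-precision uploads is a protocol, whatever its step sizes and number of local steps. The same holds with momentum or control variates. Our ball constrains each neuron, as in Du et al. (2019), whereas Anonymous uses the Euclidean norm of all the weights. Theorem 5.1 shows that this choice matters.

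## 3 Convergence Analysis

For a block $B\subseteq[m]$ of neurons, define the *derivative networks*

$$f_B^{(j)}(x)=|B|^{-1/2}\sum_{l\in B}v_l\,\sigma^{(j)}(w_l^\top x),\qquad j\ge0 .$$

Algorithm 1 fits the vector $\mathbf f_B=(f_B^{(0)},\dots,f_B^{(J)})$ to targets $\theta_i\in[-1,1]^{J+1}$. It attains error $d^{-\lambda}$ on a set $H$ of clients and error $d^{-4}$ on the others. Its basic operation is an *averaging step*, in which the server adds up one update from each client; see (1) in Appendix D.

> **Algorithm 1** $\mathrm{FIT}_p(B,H,\theta,\lambda)$, for an integer $\lambda\ge4$
>
> 1. If $|H|=1$, take averaging steps to error $d^{-5}$. The client in $H$ continues alone to error $d^{-\lambda}$ and uploads the result. Return.
> 2. If $p=1$, take averaging steps to error $d^{-\lambda}$. Return.
> 3. Set $\lambda'=\lambda$ if $|H|\le p$, and $\lambda'=\max\{4,\lceil\lambda^{1-1/p}\rceil\}$ otherwise.
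> 4. Split the samples of each client in $H$ into as few groups $G$ of size at most $d/8$ as possible. Divide half of $B$ into equal blocks $B_{G,j}$, one for each $G$ and $0\le j\le J$. Call the remaining neurons $B_0$.
> 5. In parallel, for each group $G$ of each client $k\in H$, run $\mathrm{FIT}_{p-1}(B_{G,j},H\setminus\{k\},\theta',\lambda')$. The target for derivative order $j'\le J+\lambda'$ is $\theta'_{ij'}=\mathbf 1\{i\in G,\ j'=j+1\}$.
> 6. Take averaging steps on $B_0$ until $\mathbf f_B$ has error $d^{-7}$.
> 7. For $\lceil2\lambda/\lambda'\rceil$ rounds, each client in $H$ removes its own residual. It does so by adding a common vector $u_{G,j}$ to all neurons of each of its blocks $B_{G,j}$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, let $p\ge1$ be an integer with $b>pa$. There is a constant $\gamma=\gamma(a,b,p)$ such that, for all fixed $L\ge1$ and $\rho>0$, a protocol with at most $\gamma L^{1/p}$ rounds succeeds with probability $1-o(1)$, uniformly over the labels. If $p\ge K$, then $\gamma$ rounds suffice.*

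**Essence of the proof.** Step 5 turns each block into a *gate*. Shifting a gate by $u$ acts like a linear model on its own group and is almost invisible to the other clients. Gates of accuracy $d^{-\lambda'}$ therefore contract the error by about $d^{-\lambda'}$ per round. Building a gate is another interpolation problem, with one client fewer. There are $\Theta(nK/d)$ gates, so each level of recursion costs that factor in width. The proof is in Appendix D.

## 4 A Lower Bound for All Protocols

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, let $p$ be an integer with $1\le p<K$ and $b<(p+1)a$. Fix $\rho\le1/8$, $R\ge1$ and*

$$L\ge4(p+1)(p+43)\,R^p .$$

*Then every $R$-round protocol succeeds with probability $o(1)$, uniformly over protocols and labels.*

**Essence of the proof.** We show that the output of any fast protocol contains gates. Resample one client's data given the first $r$ rounds, and consider the part of $W$ that cannot be predicted from many such reruns. Going backward from the last round, this part must at some point grow sharply in many directions. Those directions must be nearly invisible to the other clients, since otherwise their short messages would describe too much of their data.

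This invisibility imposes about $n/d$ equations on each of their samples, now involving $\sigma'$. The argument then applies to the new equations. Each repetition loses one client, divides the accuracy exponent by about $R$, and multiplies the number of equations by about $n/d$. After $p$ repetitions there are more equations than weights. The proof is in Appendix E.

Together, Theorems 3.1 and 4.1 give the main result.

**Corollary 4.2 (Width staircase).** *Under Assumptions 2.1 and 2.2, let $pa<b<(p+1)a$ for an integer $p\ge1$, and fix $0<\rho\le1/8$. For $L\ge1$,*

$$R^*(L,\rho)=\begin{cases}\Theta(L^{1/p}),&p<K,\\ \Theta(1),&p\ge K,\end{cases}$$

*with constants that depend only on $a$ and $b$.*

## 5 The Role of the Radius

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, fix $\eta>0$. There is $R_0=R_0(a,b,\eta)$ such that, for every fixed $L$, an $R_0$-round protocol succeeds with $\rho=2$ with probability $1-o(1)$, uniformly over the labels. With the same probability, its output satisfies $\|W-W^0\|_F^2\le(n/d)\,d^\eta$.*

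The protocol collapses a small fraction of the neurons into clusters, whose outputs cancel to high order away from their owner's data. The proof is in Appendix F.

### 5.1 Discussion

➤ For $a<b<2a$, Theorem 4.1 gives $\Omega(\log(1/\epsilon)/\log d)$ rounds. No variant of FedAvg that respects the message length and ends in the small ball can avoid this.

➤ In Algorithm 1 every neuron moves by $o(1)$. Small movements can therefore reshape the tangent features enough to change the order of the round complexity.

➤ The results concern training loss, and the protocols that attain the upper bounds are not FedAvg. We do not determine the complexity for integer $b/a$, for radii between $1/8$ and $2$, or for $L$ growing with $d$.

## 6 Conclusions

In the model studied here, $nK/d$ is the first of a sequence of critical widths. Its powers $(nK/d)^2,\dots,(nK/d)^K$ mark successive drops in the number of rounds needed near initialization. Both bounds follow the same recursion: fast interpolation needs gates, and building a gate is an interpolation problem with one client fewer. Whether a gradient method can find such gates by itself remains open.

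## A Related Work

**Convergence and memorization.** Huang et al. (2021) and Song et al. (2023) prove linear convergence of FedAvg on wide networks. Anonymous adapts the local criterion of Chatterjee (2022). None of their theorems is used here.

The width needed for centralized interpolation is studied by Oymak and Soltanolkotabi (2019), Montanari and Zhong (2022), and Bombari et al. (2022). Our averaging step resembles the one-step memorization of Daniely (2020). Giving each group of about $d$ points its own neurons goes back to Baum (1988). Bubeck et al. (2020) use differences of nearby neurons, and Theorem 5.1 builds on these two ideas.

**Lower bounds.** Arjevani and Shamir (2015) bound the rounds of distributed convex optimization under a structural assumption on the updates. Novoselov et al. (2026) study federated optimization under interpolation in oracle models. Dagan et al. (2019) and Marsden et al. (2022) show that little memory does not suffice to produce certain null vectors of a random matrix. Proposition E.1 is a nonlinear statement in the same spirit.

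Our backward induction is a form of round elimination (Miltersen et al., 1998). Lemma C.2 is a linear-algebraic version of the conditioning argument of Raghavendra and Tan (2012). We know of no earlier matching bounds on the rounds needed to train a hidden layer over all protocols.

## B Notation

Put $\alpha=n/d$ and $N=nK$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\circ$ is the entrywise product, and $P_V^\perp$ projects onto $V^\perp$. For a matrix $M$:

- $M^+$ is its pseudoinverse;
- $\operatorname{rk}_t(M)$ is the number of its singular values that are at least $t$;
- $D(M)$ is the diagonal matrix of its row norms.

Throughout, $d$ is large. Implicit constants may depend on all fixed parameters, including $K$ and $L$, except in counts of rounds. We write $Y=\tilde O(\varepsilon)$ if, for every fixed $c>0$, the bound $|Y|\le d^c\varepsilon$ fails with probability $d^{-\omega(1)}$. Such bounds survive polynomially many union bounds.

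The function $\sigma^{(j)}$ is a polynomial of degree $j+1$ in $\tanh$. Hence all derivatives are bounded, and $1,\sigma',\sigma'',\dots$ are linearly independent.

## C Useful Lemmas

We use Hoeffding's inequality, Gaussian concentration and the VC uniform law of large numbers. We also use two random matrix bounds, for $M_1\times M_2$ matrices with $M_1\ge M_2$ (Vershynin, 2018):

- With i.i.d. bounded centered entries, the norm is $O(\sqrt{M_1})$ with probability $1-e^{-\Omega(M_1)}$.
- With standard Gaussian entries, all singular values lie in $\sqrt{M_1}\pm(\sqrt{M_2}+t)$ with probability at least $1-2e^{-t^2/2}$.

In particular, with probability $1-e^{-\Omega(d)}$, all $\|x_i\|\le2\sqrt d$ and the singular values of $W^0$ lie in $[0.9,1.1]$.

**Lemma C.1.** *Let $F$ be a polynomial map on $\mathbb R^d$ with at most $d$ components, each of degree at most $d$. Form the matrix of gradients at $x$ of the components with $|F_u(x)|\le d^2$, and let $\varrho_F(x)$ be its $\operatorname{rk}_{d^7}$. For $x\sim\mathcal N(0,I_d)$, we have $\mathbb E\,e^{\varrho_F(x)}\le e^{O(1/d)}$.*

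*Proof.* Suppose $\varrho_F(x)\ge q$. By Cauchy–Binet, one of the at most $d^{2q}$ minors of order $q$ has absolute value at least $d^{6q}$.

Fix the $q$ components and $q$ variables of a minor, and freeze the other variables. By Bézout's bound, each value of the resulting map $\mathbb R^q\to\mathbb R^q$ has at most $d^q$ nondegenerate preimages (Bochnak et al., 1998, §11.5). By the area formula, the set where these components lie in $[-d^2,d^2]$ and the minor is this large has volume at most $d^q(2d^2)^qd^{-6q}$.

The Gaussian density is at most one. Summing over minors gives $\Pr[\varrho_F\ge q]\le(2/d)^q$, which implies the claim. ∎

**Lemma C.2.** *Let $C\in\mathbb R^{m\times q}$ with $q\le m$. Let $(B_\iota)$ be finitely many matrices with $q$ columns, and suppose $\frac1n\sum_\iota\log\det(I+B_\iota^\top B_\iota)\le\varrho$. Then there are an orthogonal projection $P$ of corank at most $\varrho\log d$ and vectors $\nu_\iota\in\operatorname{range}P$ such that:*

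1. *$\|\nu_\iota\|\le1$ and $\|B_\iota\nu_\iota\|\le1$ for all $\iota$;*
2. *for each row $c$ of $C$, $|\langle c,\nu_\iota\rangle|\ge d^{-2}\|Pc\|$ for all but $n/\log d$ indices $\iota$.*

*Proof.* Start with $P=I$, and write $\Sigma_\iota=P(I+PB_\iota^\top B_\iota P)^{-1}P$. Removing a unit vector $e$ from the range of $P$ multiplies $\det(I+PB_\iota^\top B_\iota P)$ by $e^\top\Sigma_\iota e\le1$, by Cramer's rule.

Suppose some row $c$ has $Pc\ne0$, and that $e=Pc/\|Pc\|$ satisfies $e^\top\Sigma_\iota e<1/3$ for more than $n/\log d$ indices. Remove $e$ and repeat. Each removal lowers the nonnegative quantity $\frac1n\sum_\iota\log\det(I+PB_\iota^\top B_\iota P)$ by more than $1/\log d$. So there are at most $\varrho\log d$ removals.

For the final $P$, put $\nu_\iota=\Sigma_\iota^{1/2}g$ with $g$ a unit vector. Then $\|\nu_\iota\|^2+\|B_\iota\nu_\iota\|^2=\|Pg\|^2\le1$. A uniformly random $g$ satisfies $|\langle c,\nu_\iota\rangle|\ge2d^{-2}\|\Sigma_\iota^{1/2}c\|$ for all rows $c$, except with probability at most $2m\sqrt q\,d^{-2}<1$. Choose such a $g$ for each $\iota$. The stopping rule gives the second property. ∎

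**Lemma C.3.** *Let $W^0$ have singular values in $[0.9,1.1]$, and let $W\in\mathbb B[W^0,1/8]$. If a diagonal matrix $\Lambda$ has $q\ge1$ entries of absolute value at least $t_0$, then $\operatorname{rk}_{t_0d^{-51}}(W\Lambda W^\top)\ge q/3$.*

*Proof.* Let $\chi(t)=\#\{l:|\Lambda_{ll}|\ge t\}$, and let $t$ maximize $\chi(t)\,t^{1/50}$ on $(0,t_0]$. Then $t\ge t_0m^{-50}$, and $S=\{l:|\Lambda_{ll}|\ge t\}$ has at least $q$ elements. By maximality,

$$\sum_{l\notin S}|\Lambda_{ll}|=\int_0^t\big(\chi(u)-|S|\big)\,du\le\frac{t|S|}{49}.$$

Since $\|w_l\|^2\le2$, the neurons outside $S$ contribute a matrix of nuclear norm at most $2t|S|/49$. Its $\operatorname{rk}_{t/8}$ is at most $16|S|/49$.

Next, $\|W_S-W_S^0\|_F^2\le|S|/64$. This difference therefore has at most $|S|/10$ singular values above $0.4$, so $W_S$ has at most $|S|/10$ singular values below $1/2$. It follows that $\operatorname{rk}_{t/4}(W_S\Lambda_SW_S^\top)\ge0.8|S|$. Weyl's inequality now gives

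$$\operatorname{rk}_{t/8}(W\Lambda W^\top)\ge(0.8-16/49)|S|\ge q/3.\qquad∎$$

## D Proof of Theorem 3.1

Put $\delta=\min\{(b-pa)/(3p),\,(1-b)/2\}$, so that $m\ge(\alpha d^{2\delta})^p$.

Let $\bar W=W^0(W^{0\top}W^0)^{-1/2}$ and $g_{il}=\bar w_l^\top x_i$. The $g_{il}$ are i.i.d. standard Gaussians. Since $\|W^0-\bar W\|=\tilde O(\sqrt{m/d})$, we have $w_l^{0\top}x_i=g_{il}+\tilde O(d^{-\delta})$.

In the orthogonal complement of the range of $W^0$, choose mutually orthogonal subspaces $E_*,E_1,\dots,E_T$. Take $\dim E_*=\lfloor d/2\rfloor$ and $\dim E_t=d'=\lfloor d/(4T)\rfloor$. The constant $T$ is the number of successive averaging steps, counting parallel steps once.

The $t$-th averaging step uses $E_t$, and Step 7 uses $E_*$. Thus, before step $t$, all weights and residuals are independent of the projections of the inputs onto $E_t$.

Uploads are rounded, in orthonormal bases of these subspaces, to a sufficiently fine inverse-polynomial grid. The rounding errors are absorbed in the estimates below. Each upload has $O(md\log d)\le s$ bits.

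### D.1 The averaging step

Call a block $B$ *regular* if:

- $|B|\ge\alpha d^{2\delta}$;
- $w_l^\top x_i=g_{il}+\tilde O(d^{-\delta})$ for all $i$ and all $l\in B$;
- $f_B^{(j)}(x_i)=\tilde O(1)$ for all $i$ and every fixed $j$.

An untouched block of this size is regular, by Hoeffding's inequality for the signs $v_l$.

Fix $J$. By linear independence, there is a bounded map $\psi:\mathbb R\to\mathbb R^{J+1}$ such that, for standard Gaussian $g$,

$$\mathbb E\,\psi(g)=0,\qquad \mathbb E\big[\sigma^{(j+1)}(g)\,\psi_{j'}(g)\big]=\mathbf 1\{j=j'\}\quad(0\le j,j'\le J).$$

Let $e_i\in\mathbb R^{J+1}$ be the increment requested at sample $i$. Let $\xi_i$ be the projection of $x_i$ onto the next unused subspace. The averaging step is

$$w_l\leftarrow w_l+\frac1{d'}\sum_i\mu_{il}\,\xi_i,\qquad \mu_{il}=\frac{v_l\langle e_i,\psi(g_{il})\rangle}{\sqrt{|B|}}\qquad(l\in B).\tag{1}$$

Each client uploads its part of the sum.

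**Lemma D.1.** *Let $B$ be regular, and let $e_i=\tilde O(\varepsilon)$ with $\varepsilon\le1$. Suppose the weights and requests are independent of $(\xi_i)$. Then (1) changes each $\mathbf f_B(x_i)$ by $e_i+\tilde O(\varepsilon d^{-\delta})$. It moves each neuron by $\tilde O(\varepsilon\sqrt{\alpha/|B|})$ and leaves $B$ regular.*

*Proof.* Write $M=|B|$. Each matrix $(\psi_j(g_{il}))_{i,l}$ has norm $O(\sqrt N)$, so $\|(\mu_{il})\|=\tilde O(\varepsilon\sqrt{N/M})$. The matrix $(\mu_{il})$ is independent of $(\xi_i)$ and has rank at most $M\le d'$. The update matrix therefore has norm

$$\tilde O\big(\varepsilon\sqrt{N/(Md')}\big)=\tilde O\big(\varepsilon\sqrt{\alpha/M}\big)=\tilde O(\varepsilon d^{-\delta}).$$

Fix $i$, and let $\Delta$ be the update with term $i$ omitted. It obeys the same bound. The preactivations $z=(w_l^\top x_i)_{l\in B}$ change by

$$\zeta_l+\mu_{il}\|\xi_i\|^2/d',\qquad \zeta=\Delta^\top\xi_i .$$

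Given $z$ and $\Delta$, the vector $\zeta$ is centered Gaussian. The variance $\varsigma_l$ of $\zeta_l$ is the squared norm of column $l$ of $\Delta$.

*The variances are nearly equal.* We have $\varsigma_l=(1+\tilde O(d^{-1/2}))\frac1{d'}\sum_{i'\ne i}\mu_{i'l}^2$. Expand the square, and split each $\psi_j\psi_{j'}$ into its mean and a centered part. The means give a number $\varsigma=\tilde O(\varepsilon^2d^{-2\delta})$ that does not depend on $l$. Each centered part gives a matrix of norm $O(\sqrt N)$, applied to a vector of norm $\tilde O(\varepsilon^2\sqrt N)$ and divided by $Md'$. Since $M\le d$, we obtain

$$\|(\varsigma_l-\varsigma)_l\|=\tilde O(\varepsilon^2d^{-2\delta}).$$

*Effect of $\zeta$.* The function $\phi_j(z)=M^{-1/2}\sum_lv_l\sigma^{(j)}(z_l)$ is $O(1)$-Lipschitz. So $\phi_j(z+\zeta)$ is within $\tilde O(\varepsilon d^{-\delta})$ of its conditional mean. Each $\mathbb E\,\sigma^{(j)}(z_l+\zeta_l)$ is Lipschitz in $\varsigma_l$. By Cauchy–Schwarz, replacing every $\varsigma_l$ by $\varsigma$ changes the mean by $\tilde O(\varepsilon^2d^{-2\delta})$.

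After this replacement, Taylor expansion in $\varsigma$ to order $u_0=\lceil1/\delta\rceil$ gives the mean

$$\sum_{u=0}^{u_0}\frac{\varsigma^u}{2^uu!}\,\phi_{j+2u}(z)+O\big(\sqrt M\,\varsigma^{u_0+1}\big).$$

By regularity this equals $\phi_j(z)+\tilde O(\varepsilon d^{-\delta})$.

*Effect of term $i$.* By the mean value theorem, this term changes $\phi_j$ by

$$\frac{1+\tilde O(d^{-1/2})}M\sum_l\sigma^{(j+1)}\big(g_{il}+\tilde O(d^{-\delta})\big)\,\langle e_i,\psi(g_{il})\rangle .$$

This is $\tilde O(\varepsilon)$ for every fixed $j$. For $j\le J$ it is $e_{ij}+\tilde O(\varepsilon d^{-\delta})$, by Hoeffding's inequality and $M^{-1/2}\le d^{-\delta}$. Each preactivation moved by $\tilde O(\varepsilon d^{-\delta})$, so regularity persists. ∎

### D.2 The recursion

**Lemma D.2.** *Let $B$ be untouched with $|B|\ge(\alpha d^{2\delta})^p$. Let $J$ and $\lambda$ be fixed, and let the targets be deterministic. With probability $1-d^{-\omega(1)}$, $\mathrm{FIT}_p$ attains entrywise error $d^{-\lambda}$ on $H$ and $d^{-4}$ on all samples, and moves each neuron by $o(1)$. It uses $O(\lambda^{1/p})$ rounds, and $O(1)$ rounds if $|H|\le p$. The constants in these counts depend only on $p$ and $\delta$.*

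*Proof.* We induct on $p$, keeping $\delta$ fixed.

*Base cases.* Request the current residual at each step. By Lemma D.1, the error after $t$ steps is $\tilde O(d^{-t\delta})$, which settles Step 2. In Step 1, the client continues with the requests of all other clients set to zero. This needs no communication until the final upload. It changes the values at the other clients' samples by $\tilde O(d^{-5})$.

*Steps 4–6.* There are $O(\alpha)$ gates, so each has at least $(\alpha d^{2\delta})^{p-1}$ neurons and the induction hypothesis applies. After Step 5, the gates contribute $O(1)$ to $\mathbf f_B(x_i)$, because only $J+1$ of them have a nonzero target at $i$. The block $B_0$ is regular and contains at least half of $B$. Hence Step 6 takes $O(1/\delta)$ rounds.

*Step 7.* Let $\kappa=(|B_{G,j}|/|B|)^{1/2}$. Let $X_G$ have as rows the projections of the inputs in $G$ onto $E_*$. Its least singular value is at least $\sqrt d/4$. Parametrize the shifts by

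$$u_{G,j}=\kappa^{-1}X_G^+(\chi_{ij})_{i\in G}.$$

Then $u_{G,j}^\top x_i=\chi_{ij}/\kappa$ for $i\in G$, and $|u_{G,j}^\top x_i|\le d\|\chi\|_\infty$ for every sample.

Work on the cube $\|\chi\|_\infty\le d^{-6}$. The derivative of $f_B^{(j')}(x_i)$ with respect to $u_{G,j}^\top x_i$ is $\kappa f_{B_{G,j}}^{(j'+1)}(x_i)$, evaluated at the shifted weights. We estimate the second factor in two cases.

- If $i$ belongs to the owner of $G$, it is $\mathbf 1\{i\in G,\ j'=j\}+O(d^{-4})$.
- If $i$ belongs to another client of $H$, it is $O(d^{-\lambda'})$. Indeed, its first $\lambda'$ Taylor coefficients in the shift are at most $d^{-\lambda'}$, and the remainder is $O(\sqrt m\,d^{-5\lambda'})$.

Sum over the at most $m=o(d)$ gates, and use the $\ell_\infty$ operator norm. The derivative of a client's values with respect to its own variables is within $1/d$ of the identity. The derivative with respect to all the other variables has norm at most $d^{2-\lambda'}/2$.

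By the contraction principle, each client can remove its residual by moving its variables by at most twice the current error. After these simultaneous moves, the error on $H$ is at most $d^{2-\lambda'}\le d^{-\lambda'/2}$ times its previous value. The total movement is at most $4d^{-7}$, so $\chi$ stays in the cube. Values outside $H$ change by $O(\sqrt m\,d^{-6})$. This proves the error and movement bounds.

*Rounds.* The recursive calls run in parallel. Steps 6 and 7 add $O(1/\delta+\lambda/\lambda')$ rounds. The choice of $\lambda'$ gives both counts. ∎

Theorem 3.1 follows by taking $B=[m]$, $H=[K]$, $J=0$, $\theta_i=y_i$ and $\lambda=\max\{4,\lceil L\rceil\}$. ∎

## E Proof of Theorem 4.1

Fix the labels, the signs, the shared randomness and an initialization with singular values in $[0.9,1.1]$. All estimates are uniform in these choices. The protocol is now deterministic, and we may assume that it always outputs $W\in\mathbb B:=\mathbb B[W^0,1/8]$. Write

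$$z_i=W^\top x_i,\qquad T_i^{(j)}=\operatorname{diag}\big(\sigma^{(j)}(z_i)\big).$$

### E.1 What one round can do

Let $X_k$ be the inputs of client $k$, and let $\Pi_r$ be the messages of the first $r$ rounds. The event that $\Pi_r$ takes a given value is a product set. So the $X_k$ are conditionally independent given $\Pi_r$.

Put $\ell=\lceil\sqrt s/m\rceil$, so that $m\ell\le d$. For each $0\le r\le R$ and each $k$, build a subspace as follows, using independent randomness.

1. Draw $t$ uniformly from $\{1,\dots,\ell\}$.
2. Draw $t$ copies of $X_k$ from its conditional law given $\Pi_r$.
3. Rerun the protocol on each copy, keeping the other clients' data.

Let $V_{r,k}$ be the span of the columns of the $t$ outputs, and set

$$A_{r,k}=P^\perp_{V_{r,k}}W,\qquad A_{-1,k}=W .$$

Note that $\dim V_{r,k}\le m\ell$ and $A_{R,k}=0$.

A *test* of order $j\le p+1$ and complexity $h\le m$ consists of a vector $c_0$, matrices $C_i$ and a diagonal matrix $D\ge0$, of the following form:

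$$C_i=\operatorname{diag}(\omega_i)\,C,\qquad \omega_i=(U_1\nu_i)\circ\dots\circ(U_e\nu_i),\qquad D(C_i)\le D\ \text{ for all }i .$$

Here $C$ has $m$ rows and at most $m$ columns, $0\le e\le p+1$, each $U_u$ is $m\times h$, and $\nu_i\in\mathbb R^h$. An empty product is the all-ones vector. All entries of $c_0,C,D,U_u,\nu_i$ are at most $d^L$ in absolute value. Sample $i$ *passes* the test if

$$\|C_i^\top\sigma^{(j)}(z_i)-y_ic_0\|\le1 .$$

**Proposition E.1.** *With probability $1-o(1)$, the following holds simultaneously for all $0\le r\le R$, all clients $k\ne k'$ and all tests:*

$$\sum_{i\in S_{k'}\text{ passing}}\operatorname{rk}_{d^{10}}\big(A_{r-1,k}T_i^{(j+1)}C_i\big)\le\log^2\!d\,\Big(d\operatorname{rk}_1(A_{r,k'}D)+nh+m\sqrt s\Big).\tag{2}$$

*Proof.* **Coding a test.** Fix a subspace $V$ of dimension at most $m\ell$, and integers $q,h\le m$. We construct

$$\exp\big(O(\log d)(m^2\ell+dq+nh)\big)\tag{3}$$

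*codes*, each of which assigns to every sample $i$ a polynomial map of degree at most $d$. They have the following property. Take any $W\in\mathbb B$ and any test of complexity $h$ with $\operatorname{rk}_1(P_V^\perp WD)=q$. Then some code approximates each map

$$x\mapsto C_i^\top\sigma^{(j)}(W^\top x)-y_ic_0,$$

and its Jacobian, to within $d^2/2$ on $\|x\|\le2\sqrt d$.

First round each entry of $D$ down to a power of two, or to zero if it is below one. Call the result $\hat D$. There are $e^{O(m\log d)}$ choices, and $\operatorname{rk}_1(P_V^\perp W\hat D)\le q$.

Thus $W\hat D$ is a sum of three matrices: one with columns in $V$, one of rank at most $q$, and one of norm at most one. All have polynomially bounded norms. Cover the first two by nets, and choose a representative from $\mathbb B$ in each occupied cell. This gives $\exp(O(\log d)(m^2\ell+dq))$ candidates $\hat W\in\mathbb B$, one of which satisfies $\|(W-\hat W)\hat D\|\le4$.

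For this candidate, $D_{ll}\|w_l-\hat w_l\|\le9$ for every $l$. Since $D(C_i)\le D$, replacing $W$ by $\hat W$ changes the map and its Jacobian by $O(m\sqrt d)$.

Next round $c_0,C,U_u,\nu_i$ to a fine inverse-polynomial grid. These have $O(m^2+nh)$ entries. Finally, $\sigma^{(j+1)}$ is analytic and bounded in a strip around the real axis. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2) and integration, a polynomial of degree $d$ approximates $\sigma^{(j)}$ and its derivative to within $e^{-\Omega(\sqrt d)}$ on $[-4\sqrt d,4\sqrt d]$. Substituting this polynomial completes the code.

**Many runs.** Fix $r\ge1$ and $k\ne k'$. Keep $\Pi_{r-1}$ and all data except $X_k$. Draw $\ell+1$ conditionally independent copies of $X_k$, and let $W_{(0)},\dots,W_{(\ell)}$ be the resulting outputs. Construct $V_{r,k'}$ separately for each run, and call it $V_{(t)}$.

The first $r$ messages of client $k'$ are the same in all these runs, because its round-$r$ message depends only on $X_{k'}$ and $\Pi_{r-1}$. The subspaces $V_{(t)}$ depend on $X_{k'}$ only through these messages. So once we condition on the other clients' original data and on all sampling seeds, the tuple $(V_{(t)})_t$ takes at most $2^{Rs}$ values. Under this conditioning, $X_{k'}$ is still standard Gaussian.

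Choose one such value. For $t=1,\dots,\ell$, choose integers $q_t,h_t$ and a code for $(V_{(t)},q_t,h_t)$. For each $i\in S_{k'}$, stack the $\ell$ polynomial maps into one map $F_i$. It has at most $m\ell\le d$ components. Lemma C.1 and the independence of the samples give

$$\Pr\Big[\sum_{i\in S_{k'}}\varrho_{F_i}(x_i)\ge u\Big]\le e^{O(n/d)-u}.$$

Take a union bound using (3), and note that $n/d\le d\le s$. With probability $1-e^{-\Omega(d)}$, all choices satisfy

$$\sum_{i\in S_{k'}}\varrho_{F_i}(x_i)\le O(\log d)\Big(s+\sum_{t=1}^\ell(m^2\ell+dq_t+nh_t)\Big).\tag{4}$$

**Ranks add across runs.** Now take an arbitrary test for each run $t\ge1$. Let $h_t$ be its complexity, and let $q_t=\operatorname{rk}_1(P^\perp_{V_{(t)}}W_{(t)}D_{(t)})$.

Fix $i$, and consider the runs whose tests it passes. The transposed Jacobian of run $t$ at $x_i$ is $G_t=W_{(t)}T_i^{(j+1)}C_i$, where $T_i$, $j$ and $C_i$ belong to that run. Let $\varrho_{ti}$ be the $\operatorname{rk}_{d^{10}}$ of $G_t$ after projecting away the columns of $W_{(0)},\dots,W_{(t-1)}$. Put $\varrho=\sum_t\varrho_{ti}$.

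The earlier matrices $G_{t'}$ have their ranges in the space projected away. By Gram–Schmidt, the top $\varrho$ singular values of the concatenation $[G_t]_t$ therefore have product at least $d^{10\varrho}$. Each is at most $d^{O(1)}$, so $\Omega(\varrho)$ of them are at least $d^8$.

Passing to the codes perturbs the concatenation by at most $d^3$. It also leaves the corresponding function values below $d^2$. Hence $\sum_t\varrho_{ti}=O(\varrho_{F_i}(x_i))$.

**Averaging.** For a sufficiently large constant $c$, let $Y_t$ be the supremum, over tests for run $t$, of

$$\sum_{i\in S_{k'}\text{ passing}}\varrho_{ti}-c\log d\,(dq_t+nh_t).$$

The zero test shows that $Y_t\ge0$, and clearly $Y_t\le nm$. By (4) and $m^2\ell^2=O(s)$, we have $\mathbb E\sum_tY_t=O(s\log d)$.

Let $Y$ be the same supremum in the original experiment, formed with $A_{r-1,k}$ and $A_{r,k'}$. By the construction of $V_{r-1,k}$, it has the law of $Y_t$ for a uniformly random $t$. Thus

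$$\mathbb EY=O(s\log d/\ell)=O(m\sqrt s\log d),$$

and Markov's inequality gives (2).

For $r=0$, the subspace $V_{0,k'}$ is independent of $X_{k'}$. Apply the same union bound to a single run, with no messages and no projection. It bounds the left side of (2) by $O(\log d)(m^2\ell+dq+nh+n/d)$. This suffices, since $m^2\ell+n/d=O(m\sqrt s)$. ∎

### E.2 Systems of equations

We need one more event of probability $1-o(1)$. For each $j\le p+2$,

$$\sup_{1/2\le\|w\|\le2}\#\{i:|\sigma^{(j)}(w^\top x_i)|<1/d\}=o(n).\tag{5}$$

Indeed, $\{t:|\sigma^{(j)}(t)|<1/d\}$ is a union of boundedly many intervals, and its probability under $w^\top x$ tends to zero uniformly in $w$. The corresponding class of sets has VC dimension $O(d)=o(n)$.

From now on we assume (2) and (5). The rest of the proof is deterministic.

Choose $\tau>0$ such that

$$\tau\le a/2,\qquad \tau\le1+a-b-\beta/2,\qquad (p+1)(a-\tau)>b .$$

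Define

$$q_0=1,\qquad q_{j+1}=\lceil q_j\alpha d^{-\tau}\rceil,\qquad h_j=q_0+\dots+q_{j-1},$$

with $h_0=0$. Then $q_{p+1}\ge m$ and $h_j=O(q_jd^{-\tau})$. Consequently,

$$\log^2\!d\,\big(dq_{j+1}+nh_j+m\sqrt s\big)\le n\,q_jd^{-\tau}\log^3d .\tag{6}$$

A *level-$j$ system* on a set $H$ of clients is a test of order $j$ and complexity $h_j$ with the following properties.

- The matrix $C$ has $q_j\le m$ columns, $D=D(C)$, and all $|\omega_{il}|\le1$.
- Every sample of every client in $H$ passes.
- For each nonzero row $l$ of $C$, all but $jn/\log d$ samples of each client in $H$ have $|\omega_{il}|\ge d^{-2j}$.

The system has *strength* $\lambda$ if $\operatorname{rk}_{d^\lambda}(C)=q_j$. If $M$ is a square matrix with $\|M\|\le1$, then replacing $(C,c_0)$ by $(CM,M^\top c_0)$ gives another level-$j$ system.

We will start with $\|C\|\le d^L$, and the constructions below never increase this bound. Put $\lambda_*=2p+74$.

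**Lemma E.2.** *For $j\le p$, no level-$j$ system on a set containing client $k'$ satisfies both*

$$\operatorname{rk}_{d^{\lambda_*}}(C)\ge q_j/2\qquad\text{and}\qquad\operatorname{rk}_1\big(A_{0,k'}D(C)\big)\le q_{j+1}.$$

*Proof.* Suppose that one does. Put $q=\lceil q_j/2\rceil$ and $\varrho=\lceil q_jd^{-\tau/2}\rceil$. By (2) with $r=0$ and by (6), all but $o(n)$ samples $i\in S_{k'}$ satisfy

$$\operatorname{rk}_{d^{10}}\big(WT_i^{(j+1)}C_i\big)<\varrho .\tag{7}$$

Restrict $C$ to its top $q$ right singular directions, and choose a set $I$ of $q$ rows of maximal volume (Goreinov and Tyrtyshnikov, 2001). By Cramer's rule, every restricted row is a combination of these with coefficients in $[-1,1]$. Hence the $q$ singular values of $C_I$ are at least $d^{\lambda_*}/m\ge d^{\lambda_*-1}$.

Choose $G\in\mathbb R^{q\times\varrho}$ with $\|G\|\le1$ such that, for every unit vector $\nu$, at least $q/2$ entries of $G\nu$ have absolute value at least $1/d$. For $j=0$, take $G=1$. For $j\ge1$ we have $\varrho=o(q)$, and a standard Gaussian matrix divided by $2\sqrt q$ works, by the VC law for slabs.

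Put $M=d^{\lambda_*-1}C_I^+G$ and $U=CM$. Then $\|M\|\le1$ and $U_I=d^{\lambda_*-1}G$.

For each $i$ satisfying (7), choose a unit vector $\nu_i'\in\mathbb R^\varrho$ with $\|WT_i^{(j+1)}C_iM\nu_i'\|\le d^{10}$. For the other samples choose any unit vector. When $j=0$, always take $\nu_i'=1$. Define a test of order $j+1$, with $c_0=0$ and the same $D$, by

$$C_i'=d^{-10}\operatorname{diag}(\omega_i\circ U\nu_i')\,(W^\top W)^{1/2}.$$

Every sample satisfying (7) passes this test. Its complexity is $h_j+\varrho$ if $j\ge1$. If $j=0$ its complexity is zero, since $C_i'$ does not depend on $i$. Applying (2) with $r=0$ again gives

$$\frac1n\sum_{i\text{ satisfying (7)}}\operatorname{rk}_{d^{10}}\big(WT_i^{(j+2)}C_i'\big)=o(q_j).\tag{8}$$

The matrix in (8) has the same nonzero singular values as $W\Lambda_iW^\top$, where

$$\Lambda_i=d^{-10}\operatorname{diag}\big(\sigma^{(j+2)}(z_i)\circ\omega_i\circ U\nu_i'\big).$$

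Call $l\in I$ bad for $i$ if $|\omega_{il}|<d^{-2j}$ or $|\sigma^{(j+2)}(z_{il})|<1/d$. By the definition of a system and by (5), each $l\in I$ is bad for only $o(n)$ samples. So all but $o(n)$ samples have at most $q/4$ bad indices.

For such a sample, at least $q/4$ entries of $\Lambda_i$ have absolute value at least $d^{\lambda_*-13-2p}=d^{61}$. Lemma C.3 gives $\operatorname{rk}_{d^{10}}(W\Lambda_iW^\top)\ge q/12$, which contradicts (8). ∎

**Lemma E.3.** *Let $j<p$, $|H|\ge2$ and $\lambda\ge0$. Suppose there is a level-$j$ system on $H$ of strength $\lambda_*+R(\lambda+12)$. Then, for some $k\in H$, there is a level-$(j+1)$ system on $H\setminus\{k\}$ of strength $\lambda$.*

*Proof.* Suppose not. Keeping the vectors $\omega_i$, we construct level-$j$ systems with matrices $C^{(r)}$, for $r=R,R-1,\dots,0$, such that

$$\operatorname{rk}_{d^{\lambda_*+r(\lambda+12)}}\big(C^{(r)}\big)\ge(1-o(1))q_j,\qquad \operatorname{rk}_1\big(A_{r,k}D(C^{(r)})\big)\le q_{j+1}\quad(k\in H).\tag{9}$$

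At $r=0$ this contradicts Lemma E.2. At $r=R$ it holds for the given system, since $A_{R,k}=0$.

Assume (9) for some $r\ge1$. For $k\in H$ and each sample $i$ of a client in $H\setminus\{k\}$, put

$$B_{ik}=d^{-12}A_{r-1,k}T_i^{(j+1)}\operatorname{diag}(\omega_i)\,C^{(r)}.$$

Inequalities (2) and (6) bound the number of singular values of these matrices that are at least $d^{-2}$. All singular values are polynomially bounded. Hence

$$\frac1n\sum_{i,k}\log\det(I+B_{ik}^\top B_{ik})=O\big(q_jd^{-\tau}\log^4d+md^{-4}\big).$$

Apply Lemma C.2 to $C^{(r)}$ and these matrices. It gives a projection $P$ of corank $o(q_j)$ and vectors $\nu_{ik}$. Write $C'=C^{(r)}P$ and $D'=D(C')$.

Suppose that $\operatorname{rk}_{d^{\lambda+12}}(A_{r-1,k}D')\ge q_{j+1}$ for some $k\in H$. Let the columns of $Q$ be the top $q_{j+1}$ left singular vectors of $A_{r-1,k}D'$. Define

$$C^{\rm new}=d^{-12}D'A_{r-1,k}^\top Q,\qquad \omega_i^{\rm new}=\omega_i\circ\big(D'^+C'\nu_{ik}\big),\qquad c_0^{\rm new}=0 .$$

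This is a level-$(j+1)$ system on $H\setminus\{k\}$ of strength $\lambda$:

- All $q_{j+1}$ singular values of $C^{\rm new}$ are at least $d^\lambda$.
- The complexity is $h_j+q_j=h_{j+1}$, and $|\omega_{il}^{\rm new}|\le1$.
- Every sample passes, because $(C^{\rm new})^\top\big(\omega_i^{\rm new}\circ\sigma^{(j+1)}(z_i)\big)=Q^\top B_{ik}\nu_{ik}$ has norm at most one.
- A nonzero row $l$ of $C^{\rm new}$ has $D'_{ll}>0$, so row $l$ of $C^{(r)}$ is nonzero too. Lemma C.2 gives $|\omega_{il}^{\rm new}|\ge d^{-2}|\omega_{il}|$ for all but $n/\log d$ samples.

We assumed that no such system exists. So $\operatorname{rk}_{d^{\lambda+12}}(A_{r-1,k}D')<q_{j+1}$ for every $k\in H$. Set $C^{(r-1)}=d^{-\lambda-12}C'$. The second condition in (9) now holds at $r-1$. So does the first, since $P$ has corank $o(q_j)$. ∎

### E.3 Completing the proof

Set $\lambda_p=\lambda_*$ and $\lambda_j=\lambda_*+R(\lambda_{j+1}+12)$ for $j<p$. Then

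$$\lambda_0+12\le(\lambda_*+12)(p+1)R^p,$$

so the hypothesis of the theorem gives $L\ge2\lambda_0+4$.

Suppose that $\Phi(W)\le d^{-L}$. Then every residual is at most $\sqrt N\,d^{-L/2}\le d^{-\lambda_0}$. Thus

$$C=d^{\lambda_0}v/\sqrt m,\qquad c_0=d^{\lambda_0},\qquad \omega_i=\mathbf 1$$

is a level-$0$ system of strength $\lambda_0$ on all $K$ clients.

Since $p<K$, we can apply Lemma E.3 a total of $p$ times. This yields a level-$p$ system of strength $\lambda_*$ on at least one client $k'$. But $\operatorname{rk}_1(A_{0,k'}D(C))\le m\le q_{p+1}$ holds for every $C$, so this system contradicts Lemma E.2.

The protocol can therefore succeed only when (2) or (5) fails, or when the initialization is exceptional. These events have probability $o(1)$. ∎

## F Proof of Theorem 5.1

Put $\delta=\min\{(b-a)/3,\,(1-b)/2,\,\eta/3\}$, and choose an even integer $P\ge(L+2)/\delta$. Split each client's samples into $O(\alpha d^{2\delta})$ groups of size at most $d^{1-2\delta}$. Reserve $2^P$ neurons for each group and set them to zero. This uses $O(\alpha d^{2\delta})=o(m)$ neurons.

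By Lemma D.1, $O(1/\delta)$ averaging steps on the remaining neurons reduce every residual $e_i=y_i-f_W(x_i)$ below $1/d$ in absolute value.

Define

$$\Gamma(t,\chi)=\sum_{j=0}^P(-1)^j\binom Pj\tanh(t+j\chi).$$

As a $P$-th finite difference, it satisfies $|\Gamma(t,\chi)|=O(|\chi|^P)$, uniformly in $t$. Since $P$ is even, the exponential tails of $\tanh$ show that $\Gamma(t,1)$ is positive for very negative $t$ and negative for very positive $t$. So its values on some bounded interval cover a neighborhood of zero.

For a group $G$, let $X_G$ now denote its full input matrix. The owner chooses bounded numbers $t_i$ with $\Gamma(t_i,1)=\sqrt m\,e_i$ for $i\in G$. This is possible because $\sqrt m\,e_i\to0$. In one further round it uploads

$$u=X_G^+(t_i)_{i\in G},\qquad u'=X_G^+\mathbf 1,$$

rounded to sufficiently high inverse-polynomial accuracy. Since $\|X_G^+\|=O(d^{-1/2})$, both vectors have norm $O(d^{-\delta})$.

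For each $j$, the server sets $\binom Pj$ of the group's neurons to $w_l=(-1)^jv_l(u+ju')$. Because $\tanh$ is odd, these neurons together contribute $m^{-1/2}\Gamma(u^\top x,u'^\top x)$ to $f_W(x)$.

On $G$, this contribution equals $e_i$, up to rounding. For $i\notin G$, the input $x_i$ is independent of $u'$. Hence $u'^\top x_i=\tilde O(d^{-\delta})$, and the contribution is $\tilde O(d^{-\delta P})$. Summing over the groups, every final residual is $\tilde O(md^{-\delta P})$, and so is at most $d^{-L}$.

Each reserved neuron moves by at most $1.1+o(1)$. Each other neuron moves by $\tilde O(\sqrt{\alpha/m})$. Therefore $W\in\mathbb B[W^0,2]$ and

$$\|W-W^0\|_F^2=\tilde O(\alpha d^{2\delta})\le\alpha d^\eta .$$

The number of rounds is $O(1/\delta)$, independently of $L$. ∎
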